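# WHAT DOES IT COST TO LEARN WHERE TO BRANCH? OPTIMAL TREE POLICY GRADIENTS WITHOUT AN ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-structured policy gradients can have much lower variance than independent completions when an oracle places the forks. We determine how much of this gain survives when every rollout used to place a fork is paid for. First, we give an unbiased self-tuning sampler that matches the best of $e^d$ branching kernels within a factor $1+\varepsilon$, along any sequence of prompts and policies. Its additive overhead is linear in $d$ and, for normalized gradients, independent of the horizon. A variant for linear branching rules runs in polynomial time. Second, at a fixed horizon, one task-independent tree attains the square root of every oracle's normalized cost–variance product, up to a constant. Third, these two results are jointly minimax optimal up to logarithms, among all adaptive samplers and all estimators. If single rollouts have variance of order one and the best kernel gains a factor $K$, the gain that can be guaranteed with $n$ rollouts is $\min\{K,\max\{\sqrt K,\,n/d\}\}$.

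## 1 INTRODUCTION

Tree-structured policy gradient methods let rollouts share a prefix and fork at chosen points. In practice, the forks are placed at random or by a proxy such as entropy (Ji et al., 2026; Dong et al., 2025). Anonymous (2027) computed the exact variance of tree estimators and measured the effect of placement. The proxies reduced variance by less than 10% at equal cost, while an oracle rule derived from the variance formula reduced it by 37% on a search task. The oracle's inputs came from extra continuations whose cost was excluded. Obtaining them cheaply was left open.

There is reason to doubt that this can be done. The oracle reads the conditional policy gradient at each candidate vertex, which is the kind of quantity we set out to estimate. Probing every vertex multiplies the cost by the horizon $L$. Trying candidate rules one at a time multiplies it by the number of rules.

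We show that neither factor is necessary, and we identify the cost that remains.

1. **Where to branch can be learned at a cost logarithmic in the number of rules.** The sampler stays unbiased, pays for its probes, and loses only a factor $1+\varepsilon$ in the leading term. It therefore captures modest gains as well as large ones (Section 3.1).
2. **The square root of a large gain needs no learning.** It suffices to double the number of branches each time the remaining length is quartered (Section 3.2).
3. **No sampler can guarantee more,** up to logarithms, even with look-ahead, pruning, local baselines or bias (Section 3.3).

The first result rests on a one-sided estimate. We cut a rollout into a few blocks, chosen so that the rules currently favored rarely fork inside a block. We then score every rule as though its forks inside each block had come at the start of that block. This can only understate a rule's variance, and it barely changes the variance of the favored rules on average. These two properties are all that exponential weights needs. The sampler never has to locate the noise within a block.

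## 2 SETUP

A *task* consists of a prompt, a policy and an environment. It generates histories $s_0,s_1,\dots,s_\tau$ with $1\le\tau\le L$, and we set $s_t=s_\tau$ after termination. A task has *fixed horizon* if $\tau=L$ always. Each rollout yields a vector $Y=Y(s_\tau)$, and we want $G=\mathbb EY$. The main example is
$$Y=\sum_{t\le\tau}\big(r-b(s_{t-1})\big)\psi_t, \tag{1}$$
where $r$ is the reward, $\psi_t$ is the policy score, and $b$ is any baseline chosen before the tree is sampled. Then $G$ is the policy gradient.

We normalize so that $\|Y\|\le1$. The variance of a vector is the trace of its covariance, and $C$ denotes an absolute constant that may change between uses.

**Branching kernels.** Following Anonymous (2027), a kernel $\beta$ gives each nonterminal vertex at least one child. The number may depend on the history and on random seeds along the ancestral path. Children are independent on-policy steps.

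Along a path, the *population* $P_t$ is the product of the child counts at depths $0,\dots,t-1$. A vertex $u$ at depth $t$ has weight $w(u)=1/P_t$, and the tree estimate is
$$\widehat g_\beta=\sum_{u\text{ terminal}}w(u)\,Y(s_u).$$
Averaging over the kernel's seeds with the history held fixed, put
$$n^\beta_t=\mathbb E[P_t\mid s_{t-1}],\qquad h^\beta_t=\mathbb E[1/P_t\mid s_{t-1}],\qquad h_0^\beta=1.$$
Both are *previsible*, meaning determined by $s_{t-1}$. Along a path $n_t^\beta$ is nondecreasing and $h_t^\beta$ is nonincreasing. Jensen's inequality gives $n_t^\beta h_t^\beta\ge1$.

**Variance and cost.** Let $M_t=\mathbb E[Y\mid s_t]$, and call $D_t=\|M_t-M_{t-1}\|^2$ the gradient noise at step $t$. We charge $1/L$ per edge, so a full-length rollout costs one. The estimate $\widehat g_\beta$ is unbiased, and its variance and expected cost are
$$v(\beta)=\mathbb E\sum_{t\le L}h_t^\beta D_t,\qquad c(\beta)=\frac1L\,\mathbb E\sum_{t\le\tau}n_t^\beta \tag{2}$$
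(Appendix A). Write $W(\beta)=v(\beta)c(\beta)$. Spending a budget $n$ on $\beta$-trees gives variance $W(\beta)/n$, up to rounding.

Let $\beta_1$ be the kernel that never forks. The *gain* of $\beta$ is $W(\beta_1)/W(\beta)$. With the root value as baseline, its reciprocal is the large-group limit of the matched-cost relative variance that Anonymous (2027) defines for the root-anchored estimator (Appendix A).

**Dyadic kernels.** Let $[x]$ be the largest power of two not exceeding $\max(1,x)$. Any positive, previsible, nondecreasing sequence $x_t$ defines a kernel with $P_t=[x_t]$. It satisfies
$$h_t\le 2/x_t,\qquad n_t\le\max(1,x_t). \tag{3}$$

## 3 MAIN RESULTS

### 3.1 SELF-TUNING BRANCHING

Training proceeds in rounds $k=1,2,\dots$. The task and baseline in round $k$ may depend arbitrarily on earlier rounds. Write $v_k(\beta)$ and $c_k(\beta)$ for the quantities (2) in that round.

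Fix a price $\lambda>0$ per unit of cost and a finite class $\mathcal B$ of kernels whose populations are at most $P$. Put $d=\log|\mathcal B|$ and
$$m=\Big\lfloor\frac{\log P}{\varepsilon}\Big\rfloor+1,\qquad q=\frac{\varepsilon}{5m},\qquad B=\frac{32m^2(1+\lambda P)}{q},\qquad \eta=\frac\varepsilon B. \tag{4}$$

**The sampler.** Maintain a distribution $\mu$ on $\mathcal B$, initially uniform. In each round, draw $\beta\sim\mu$, sample a $\beta$-tree and output $\widehat g_\beta$. Independently, with probability $q$, run the following *probe*.

1. Sample one rollout, called the *spine*. Let $\bar h_t=\sum_\beta\mu(\beta)h_t^\beta$. For $j=0,\dots,m$, let $t_j$ be the number of steps $t\in\{1,\dots,L\}$ with $\bar h_t>e^{-j\varepsilon}$. Thus $0=t_0\le\dots\le t_m=L$.
2. From each $s_{t_j}$, grow two independent trees with populations $[1/\bar h_t]$ at depths $t>t_j$, computing $\bar h_t$ along each new path. Call their estimates $A_j$ and $A_j'$. If $s_{t_j}$ is terminal, both equal $Y$.
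3. Score every kernel along the spine by
$$F(\beta)=\sum_{j=1}^m h^\beta_{t_j}\big\langle A_j-A_{j-1},\,A'_j-A'_{j-1}\big\rangle+\frac\lambda L\sum_{t\le\tau}n_t^\beta. \tag{5}$$
Multiply $\mu(\beta)$ by $e^{-\eta F(\beta)/q}$ and renormalize.

Conditional on the past and the current task, let $v_k$ be the variance of the output in round $k$. Let $c_k$ be the round's expected cost, *including the probe*.

**Theorem 3.1 (Self-tuning).** *Let $\varepsilon,\delta\in(0,1]$, and run the sampler with $\varepsilon/50$ in place of $\varepsilon$. Every output is conditionally unbiased. With probability at least $1-\delta$, for all $T$,*
$$\boxed{\;\sum_{k\le T}(v_k+\lambda c_k)\le(1+\varepsilon)\min_{\beta\in\mathcal B}\sum_{k\le T}\big(v_k(\beta)+\lambda c_k(\beta)\big)+\Gamma\;}$$
*where $\Gamma=C\varepsilon^{-5}(1+\lambda P)\log^3(eP)\,\big(d+\log(1/\delta)\big)$.*

The overhead does not depend on $T$, the horizon, the number of states or the dimension of the gradient. On a single task, neither a price nor a population bound has to be supplied.

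**Corollary 3.2 (Fixed budget).** *For every finite class $\mathcal B$, integer $n\ge2$ and $\varepsilon\in(0,1]$, there is an estimator $\widehat g$ with the following property. On every task it is unbiased and has expected cost at most $n$, and for every $\beta\in\mathcal B$,*
$$\operatorname{Var}(\widehat g)\le(1+\varepsilon)\frac{W(\beta)}n+C\varepsilon^{-7}\big(1+c(\beta)\big)^2\,\frac{(d+\log n)\log^3n}{n^2}.$$

The sampler's running time grows with $|\mathcal B|$. For linear rules, this can be avoided.

Let $\phi_t\in\mathbb R^d$ be previsible features, zero after termination. Examples are depth indicators, entropies and tool-call markers. Put $\Phi_t=\sum_{i\le t}\phi_i$. Fix an integer $S\ge1$ and a compact convex set $\Omega\subset\mathbb R^d$ such that $\langle\omega,\phi_t\rangle\ge0$ and $\langle\omega,\Phi_L\rangle\le S$ for every $\omega\in\Omega$ and every path. The kernel $\beta_\omega$ draws $U$ uniformly from $[0,1)$ at the root and sets
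$$P_t=2^{\lfloor\langle\omega,\Phi_t\rangle+U\rfloor}.$$
It doubles whenever the shifted cumulative score crosses an integer. Let $P=2^S$ and $R=\operatorname{diam}(\Omega)\sup\|\Phi_t\|$.

**Theorem 3.3 (Linear rules in polynomial time).** *There is a conditionally unbiased sampler such that, for all $T$ and $\omega\in\Omega$,*
$$\mathbb E\sum_{k\le T}(v_k+\lambda c_k)\le(1+\varepsilon)\,\mathbb E\sum_{k\le T}\big(v_k(\beta_\omega)+\lambda c_k(\beta_\omega)\big)+C\varepsilon^{-5}(1+\lambda P)S^5\,d\log(2+TR).$$
*Beyond forming the tree estimates and their inner products, it uses $O(d)$ operations per sampled edge. Each probe adds $O(d^2+md)$ operations and one projection onto $\Omega$ in a quadratic norm.*

The proofs are in Appendices B and C.

### 3.2 A TREE THAT NEEDS NO TUNING

Define the *square-root kernel* $\beta_{\rm sq}$ by
$$P_t=\Big[\sqrt{L/(L-t+1)}\Big].$$
It reads nothing except the depth.

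**Theorem 3.4 (Square-root law).** *On every fixed-horizon task,*
$$\boxed{\;c(\beta_{\rm sq})\le2,\qquad v(\beta_{\rm sq})\le4\inf_\beta\sqrt{W(\beta)}\;}$$
*where the infimum is over all kernels, including those chosen with full knowledge of the task.*

The proof is in Appendix D.

### 3.3 THE MINIMAX LAW

A *general sampler* may add an edge below any nonterminal vertex it has generated, using everything seen so far. It may abandon branches, and it may output any function of its observations.

Given $L$, $\mathcal B$ and $W$, consider the fixed-horizon tasks on which some $\beta\in\mathcal B$ has $W(\beta)\le W$ and $c(\beta)\le n$. Take the smallest worst-case mean squared error on these tasks among general samplers with expected cost at most $n$. The sampler may know $\mathcal B$ and $W$. Let $\mathcal R(n,d,W)$ be the supremum of this error over $L$ and over classes with $\log|\mathcal B|\le d$.

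**Theorem 3.5 (The price of not knowing where to branch).** *There is an absolute constant $C$ such that, if $n\ge2$, $d\ge C\log n$ and $C(\log n)/n\le\sqrt W\le1$, then*
$$\boxed{\;\frac1{C\log n}\le\frac{n\,\mathcal R(n,d,W)}{W+\min\{\sqrt W,\ d/n\}}\le C\log^3n\;}$$
*The lower bound holds for policy gradients with one parameter, binary rewards and $\operatorname{Var}(Y)\ge3/4$.*

The proof is in Appendix E.

## 4 DESIGN IMPLICATIONS

### 4.1 HOW MUCH OF AN ORACLE'S GAIN IS AVAILABLE

Suppose $\operatorname{Var}(Y)$ is of order one, so that the oracle's gain is $K\asymp1/W$. Within its range, and up to logarithms, Theorem 3.5 has three regimes.

| Budget | Gain that can be guaranteed | Attained by |
|---|---|---|
| $n\le d\sqrt K$ | $\sqrt K$ | square-root kernel |
| $d\sqrt K\le n\le dK$ | $n/d$ | self-tuning |
| $n\ge dK$ | $K$ | self-tuning |

The condition on $\operatorname{Var}(Y)$ matters. Appendix E also gives tasks with rare informative outcomes where the oracle's gain is arbitrarily large, yet no sampler can guarantee more than a constant gain.

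> **Description Length Principle**: An oracle gain of $K$ is attainable after about $K$ rollouts per bit needed to describe the oracle's rule.

### 4.2 WHERE TO PROBE

The probe measures noise only between points where the candidate rules, weighted by $\mu$, change their populations. It does not estimate the noise at each candidate vertex. Once the checkpoints are labeled by the inner products in (5), every rule can be scored without further sampling.

> **Probe Placement Principle**: Probe where the candidate rules would fork, and resolve the remaining uncertainty in each rule's favor.

### 4.3 TRAINING

For a smooth objective, the standard convergence bound for stochastic gradient ascent depends on the estimator through $\sum_k\mathbb Ev_k$ (Ghadimi & Lan, 2013). Theorem 3.1 controls this sum together with the sampling cost while the policy changes. The overhead $\Gamma$ is paid once per training run, and no prompt or prefix needs to recur.

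## 5 RELATED WORK

**Tree policy gradients.** We take the kernel formalism, the vertex weights and the problem from Anonymous (2027). EPIG-Tree (Khomich et al., 2026) derives allocation rules and estimates their inputs from pilot branches. Other methods use a learned predictor of reward contrast (Zou et al., 2026) or shifts in the model's beliefs (Lei et al., 2026). *Branch Where It Matters* (2026) bounds the error in selecting checkpoints when every checkpoint action is probed. We know of no earlier guarantee on gradient variance that includes the cost of placement and competes with a general class of history-dependent kernels, nor of a matching lower bound.

**Splitting.** Identity (2) is classical in splitting methods, which go back to Kahn & Harris (1951); see Aristoff (2018) for a martingale treatment. In rendering, EARS (Rath et al., 2022) tunes splitting factors by a fixed-point iteration on local variance and cost estimates. Kahalé (2020) optimizes resampling frequencies that depend only on a coordinate's index, which is analogous to branching by depth. Theorem 3.4 compares one such schedule with all state-dependent ones. Its stopping-time argument is of a type familiar from martingale Hardy spaces (Garsia, 1973).

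**Online variance reduction.** Neufeld et al. (2014) choose among unbiased estimators by treating them as bandit arms, and Borsos et al. (2018) learn importance weights online. Their bounds grow polynomially with the number of arms or data points. We use exponential weights (Freund & Schapire, 1997) and the online Newton step (Hazan et al., 2007). Optimistically biased loss estimates also appear in bandit learning (Neu, 2015). The new ingredient is the probe, which gives such estimates for all kernels at once, with second moments controlled by the losses themselves.

## 6 CONCLUSION

The cost of learning where to branch is governed by the description length of the rule. When the budget is too small to learn it, a fixed tree attains the square root of the oracle's cost–variance product, and this is optimal up to logarithms.

The upper bounds compare previsible kernels under a baseline chosen before each tree. They do not tune anchor maps or account for small-group leave-one-out terms, although the lower bound applies to those estimators too. The square-root law assumes a fixed horizon. We have not optimized constants or powers of $\varepsilon$, and we report no experiments.

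## A VARIANCE AND COST OF A KERNEL

**Proof of (2).** Extend terminal vertices to depth $L$ by free dummy edges. Choosing a uniform child at each level reaches $u$ with probability $w(u)$ and produces an on-policy trajectory. Hence, for any function $f$ of a path and its child counts,
$$\mathbb E\sum_{|u|=t}w(u)f(u)=\mathbb Ef(\text{on-policy path of length }t). \tag{6}$$

The level sums $\sum_{|u|=t}w(u)\mathbb E[Y\mid s_u]$ form a martingale from $G$ to $\widehat g_\beta$. Given level $t-1$ and its child counts, the contributions of the new edges to the next increment are independent and centered. By (6), this increment has expected squared norm $\mathbb E[D_t/P_t]=\mathbb E[h_t^\beta D_t]$. Summing over $t$ gives $v(\beta)$. Taking $f=P_t\mathbf 1\{t\le\tau\}$ gives $c(\beta)$. □

We use two operations on kernels.

**Scaling.** For an integer $j\ge1$, the kernel $j\beta$ multiplies the root's child count by $j$. Its variance is $v(\beta)/j$ and its cost is $jc(\beta)$.

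**Capping.** For an integer $P\ge1$, replace each count $N$ prescribed by $\beta$ with $\min\{N,\lfloor P/P'\rfloor\}$, where $P'$ is the capped population so far. Populations never increase under this change and never exceed $P$. Once the cap binds, they exceed $P/2$. Since $\mathbb E\sum_tD_t\le1$, capping adds at most $2/P$ to the variance and nothing to the cost.

**Relation to the root-anchored estimator.** Suppose rewards lie in $[0,1]$ and scores are bounded, and take $b=\mathbb Er$ in (1). Let $\widehat V$ be the weighted mean reward of a $j\beta$-tree, and let $\widehat V_u$ be that of the subtree at $u$.

The root-anchored estimator of Anonymous (2027) uses the baseline $(\widehat V-w(u)\widehat V_u)/(1-w(u))$ on the edge into $u$. This is $\widehat V+O(1/j)$, because $w(u)\le1/j$. That estimator therefore equals
$$\widehat g_{j\beta}-(\widehat V-\mathbb Er)\sum_u w(u)\psi(u)+O(1/j),$$
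where $\psi(u)$ is the score on the edge into $u$ and the constants depend on the task. Given the root's seed, both factors in the product are averages of at least $j$ independent, bounded, centered terms. Their product is thus $O(1/j)$ in $L^2$. So the cost–variance product of the root-anchored estimator tends to $W(\beta)$ as $j\to\infty$.

**On the normalization.** If $r,b\in[0,1]$ and $\|\psi_t\|\le\sigma$, the norm of (1) has sub-Gaussian tails at scale $\sigma\sqrt L$, by Azuma's inequality in Hilbert space (Pinelis, 1994). One may clip at a logarithmic multiple of this scale inside the probes only, which leaves the output unbiased. By (2), $\sqrt{v(\beta)}$ is a seminorm in $Y$ dominated by the $L^2$ norm. Clipping therefore changes it by at most the $L^2$ norm of the part removed.

## B SCORING EVERY KERNEL WITH ONE PROBE

Fix a task and a distribution $\mu$. Write $\ell(\beta)=v(\beta)+\lambda c(\beta)$, and let $\bar v,\bar c,\bar\ell$ denote averages under $\mu$. In particular, $\bar v=\mathbb E\sum_t\bar h_tD_t$.

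The event $\{t_j\ge t\}=\{\bar h_t>e^{-j\varepsilon}\}$ is determined by $s_{t-1}$, so each $t_j$ is a stopping time. On the block $t_{j-1}<t\le t_j$,
$$e^{-j\varepsilon}<\bar h_t\le e^{-(j-1)\varepsilon}. \tag{7}$$
Put $\Delta_j=M_{t_j}-M_{t_{j-1}}$ and
$$\widetilde v(\beta)=\mathbb E\sum_{j=1}^m h^\beta_{t_j}\|\Delta_j\|^2.$$
The weight $h^\beta_{t_j}$ may be correlated with $\Delta_j$. The next lemma shows that the resulting error has a fixed sign.

**Lemma B.1 (One-sided estimate).** *Every kernel satisfies $\widetilde v(\beta)\le v(\beta)$. Moreover, $\sum_\beta\mu(\beta)\widetilde v(\beta)\ge e^{-\varepsilon}\bar v$.*

*Proof.* Fix $j$ and set $Q_t=\|M_{t\wedge t_j}-M_{t\wedge t_{j-1}}\|^2$. Since $Q_{t-1}\ge0$ and $h^\beta$ is nonincreasing,
$$h_t^\beta Q_t-h_{t-1}^\beta Q_{t-1}\le h_t^\beta(Q_t-Q_{t-1}).$$
Sum over $t\le t_j$, noting that $Q_0=0$ and that $Q$ is constant after $t_j$:
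$$h_{t_j}^\beta\|\Delta_j\|^2\le\sum_{t\le L}h_t^\beta(Q_t-Q_{t-1}).$$
The martingale property gives
$$\mathbb E[Q_t-Q_{t-1}\mid s_{t-1}]=\mathbf 1\{t_{j-1}<t\le t_j\}\,\mathbb E[D_t\mid s_{t-1}].$$
As $h_t^\beta$ is previsible, taking expectations and summing over $j$ proves the first claim.

For the second, an empty block has $\Delta_j=0$. Using (7) twice,
$$\mathbb E\big[\bar h_{t_j}\|\Delta_j\|^2\big]\ge e^{-j\varepsilon}\,\mathbb E\sum_{t_{j-1}<t\le t_j}D_t\ge e^{-\varepsilon}\,\mathbb E\sum_{t_{j-1}<t\le t_j}\bar h_tD_t.$$
Sum over $j$. □

Let $X_j$ be the inner product in (5). Let $F^+(\beta)$ be (5) with $|X_j|$ in place of $X_j$, so that $|F|\le F^+$.

**Lemma B.2 (Probe bounds).** *A probe has expected cost at most $5m\bar c$. For every kernel with populations at most $P$,*
$$\mathbb EF(\beta)=\widetilde v(\beta)+\lambda c(\beta),\qquad F^+(\beta)\le qB/8,\qquad \mathbb E\big[F^+(\beta)^2\big]\le qB\big(\ell(\beta)+\bar\ell\big).$$

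*Proof.* By Jensen's inequality, $[1/\bar h_t]\le1/\bar h_t\le\sum_\beta\mu(\beta)n_t^\beta$. Apply (2) from the stopping time $t_j$. Each of the $2(m+1)$ side trees has expected cost at most $\bar c$, and so does the spine. The total is at most $(2m+3)\bar c\le5m\bar c$.

Given the spine, all the estimates $A_j,A_j'$ are independent, have norm at most one, and have mean $M_{t_j}$. Let $e_j$ be the conditional variance of $A_j$. By (2) and (3),
$$\mathbb Ee_j\le2\,\mathbb E\sum_{t>t_j}\bar h_tD_t\le2\bar v.$$
Independence gives $\mathbb E[X_j\mid\text{spine}]=\|\Delta_j\|^2$, which proves the formula for $\mathbb EF$. Since $|X_j|\le4$, we have $F^+\le4m+\lambda P\le qB/8$.

Finally, $X_j^2\le4\|A_j-A_{j-1}\|^2$, so
$$\mathbb E[X_j^2\mid\text{spine}]\le4\big(\|\Delta_j\|^2+e_j+e_{j-1}\big).$$
Use Cauchy–Schwarz, $h^\beta\le1$, and the bound $\lambda P$ on the cost term of (5). With Lemma B.1, this gives
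$$\begin{aligned}\mathbb E\big[F^+(\beta)^2\big]&\le2m\sum_j\mathbb E\big[h^\beta_{t_j}X_j^2\big]+2\lambda P\cdot\lambda c(\beta)\\&\le8m\,v(\beta)+32m^2\bar v+2\lambda P\cdot\lambda c(\beta).\end{aligned}$$
The last expression is at most $32m^2(1+\lambda P)(\ell(\beta)+\bar\ell)$. □

## C SELF-TUNING: PROOFS

Throughout this appendix the sampler runs with a parameter $\varepsilon\le1/50$, which is rescaled at the end of each proof. Let $I_k$ indicate a probe in round $k$. Let $\mathbb E_k$ condition on the past and the current task.

The output is unbiased for each kernel that may be drawn. With Lemma B.2, this gives
$$v_k=\bar v_k,\qquad c_k\le(1+\varepsilon)\bar c_k. \tag{8}$$
We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $1/\delta$ with probability at most $\delta$.

### C.1 PROOF OF THEOREM 3.1

Set $y_k(\beta)=I_kF_k(\beta)/q$, and write $\mu_k(f)$ for the $\mu_k$-average of $f$. Lemmas B.1 and B.2 give $|\eta y_k|\le\varepsilon/8$ and
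$$\mathbb E_ky_k(\beta)\le\ell_k(\beta),\qquad\mathbb E_k\mu_k(y_k)\ge(1-\varepsilon)\bar\ell_k,\qquad\eta\,\mathbb E_ky_k(\beta)^2\le\varepsilon\big(\ell_k(\beta)+\bar\ell_k\big). \tag{9}$$

For $|x|\le1$ we have $e^x\le1+x+x^2$. Telescoping the normalizing constants of the weight update yields, for every $\beta$,
$$-d-\eta\sum_{k\le T}y_k(\beta)\le\sum_{k\le T}\log\mu_k(e^{-\eta y_k})\le\sum_{k\le T}\big(-\eta\mu_k(y_k)+\eta^2\mu_k(y_k^2)\big).$$
Thus $Z_k=y_k(\beta)-\mu_k(y_k)+\eta\mu_k(y_k^2)$ satisfies $\eta\sum_{k\le T}Z_k\ge-d$ on every outcome.

Also $|\eta Z_k|\le1$ and $Z_k^2\le3y_k(\beta)^2+6\mu_k(y_k^2)$. By (9),
$$\mathbb E_kZ_k\le\ell_k(\beta)-(1-3\varepsilon)\bar\ell_k,\qquad\eta\,\mathbb E_kZ_k^2\le3\varepsilon\ell_k(\beta)+15\varepsilon\bar\ell_k.$$
Hence
$$\mathbb E_ke^{\eta Z_k}\le\exp\Big(\eta\big[(1+3\varepsilon)\ell_k(\beta)-(1-18\varepsilon)\bar\ell_k\big]\Big).$$

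Divide $e^{\eta Z_k}$ by the right side and multiply over rounds to obtain a supermartingale. Apply Ville's inequality and a union bound over $\mathcal B$. With probability at least $1-\delta$, for all $T$ and $\beta$,
$$(1-18\varepsilon)\sum_{k\le T}\bar\ell_k\le(1+3\varepsilon)\sum_{k\le T}\ell_k(\beta)+\frac{2d+\log(1/\delta)}\eta. \tag{10}$$

By (4), $1/\eta\le160\,\varepsilon^{-5}(1+\lambda P)\log^3(eP)$. For $\varepsilon\le1/50$,
$$\frac{(1+\varepsilon)(1+3\varepsilon)}{1-18\varepsilon}\le1+50\varepsilon.$$
Combining (8) and (10) proves the theorem. □

### C.2 PROOF OF COROLLARY 3.2

We may take $\varepsilon$ below any fixed absolute constant. For a large absolute constant $C_0$, set
$$\Gamma_0=C_0\varepsilon^{-5}(d+\log n)\log^3n,\qquad\lambda=\frac{\Gamma_0}{\varepsilon n}.$$
If $\lambda>1$, use $n$ independent rollouts. Their variance is at most $1/n<\Gamma_0/(\varepsilon n^2)$, which suffices.

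Otherwise, put $P=\lceil2/\lambda\rceil$, so that $\lambda P\le3$ and $P\le3n$. Run the sampler on the kernels $j\beta$, for $\beta\in\mathcal B$ and $1\le j\le P$, each capped at $P$. With $\delta=n^{-2}$, the last term of (10) is at most $\Gamma_0$.

Fix $\beta$ and take $j=\max\{1,\lceil\sqrt{v(\beta)/(\lambda c(\beta))}\rceil\}$. The capped kernel $j\beta$ belongs to the new class, since all $j\ge P$ give the same capped kernel. By Appendix A, its loss is at most
$$a:=2\sqrt{\lambda W(\beta)}+\lambda\big(1+c(\beta)\big).$$

**Stopping.** Use each probe's spine to estimate the current cost:
$$\widehat c_k=\frac{I_k}{qL}\sum_{t\le\tau}\mu_k(n_t).$$
Then $0\le\widehat c_k\le P/q$ and $\mathbb E_k\widehat c_k=\bar c_k\ge1/L$. For large $C_0$,
$$\frac{2P\log n}{\varepsilon q}\le\frac{30\,mn\log n}{\varepsilon\Gamma_0}\le\varepsilon n. \tag{11}$$
Stop at the first $T$ with $\sum_{k\le T}\widehat c_k\ge(1-2\varepsilon)n$, and return the mean of the $T$ outputs.

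By (11), the overshoot is at most $\varepsilon n$. Optional stopping gives $\mathbb E\sum_{k\le T}\bar c_k\le(1-\varepsilon)n$. In particular $T$ is finite almost surely, and by (8) the total expected cost is at most $n$.

Both $T$ and the distributions $\mu_k$ depend only on the probes. Given all probes, the outputs are independent and unbiased. Their mean is therefore unbiased, with conditional variance $T^{-2}\sum_{k\le T}\bar v_k\le1$.

**Variance.** With $\zeta=\varepsilon q/P$, we have $\zeta\widehat c_k\le\varepsilon$, and so $\mathbb E_ke^{\zeta\widehat c_k}\le e^{\zeta(1+\varepsilon)\bar c_k}$. Ville's inequality and (11) show that, with probability at least $1-n^{-2}$,
$$\sum_{k\le T}\bar c_k\ge\frac{1-3\varepsilon}{1+\varepsilon}\,n.$$
On this event and the event (10), using $\Gamma_0=\varepsilon\lambda n$,
$$\sum_{k\le T}\bar v_k\le(1+O(\varepsilon))\,Ta-(1-O(\varepsilon))\,\lambda n\le(1+O(\varepsilon))\frac{T^2a^2}{4\lambda n}.$$
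The last step is $x-y\le x^2/(4y)$ for $y>0$. Finally,
$$\frac{a^2}{4\lambda}\le(1+\varepsilon)W(\beta)+\frac{\lambda}{2\varepsilon}\big(1+c(\beta)\big)^2.$$
The two exceptional events add at most $2n^{-2}$ to the variance. Substitute $\lambda$ and rescale $\varepsilon$. □

### C.3 PROOF OF THEOREM 3.3

Let $f_\pm$ be the piecewise linear interpolation of $2^{\pm x}$ at the integers. Averaging over $U$ gives
$$n_t^{\beta_\omega}=f_+(\langle\omega,\Phi_t\rangle),\qquad h_t^{\beta_\omega}=f_-(\langle\omega,\Phi_t\rangle).$$
Both functions are convex, and their right derivatives satisfy $|f_\pm'|\le f_\pm$.

In round $k$, let $\mu$ be the point mass at $\beta_{\omega_k}$, and keep $m,q,B$ from (4). Define
$$g_k=\frac{I_k}q\,\nabla_\omega F_k(\beta_\omega)\big|_{\omega=\omega_k},$$
using right derivatives of $f_\pm$ and holding the checkpoints fixed. Put $R_k=\langle g_k,\omega_k-\omega\rangle$.

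Given the spine, each $X_j$ has nonnegative mean, so the conditional mean of $F_k(\beta_\omega)$ is convex in $\omega$. Lemma B.1 then gives
$$\mathbb E_kR_k\ge(1-\varepsilon)\bar\ell_k-\ell_k(\beta_\omega).$$
Since $|\langle\omega_k-\omega,\Phi_t\rangle|\le S$, we also have $|R_k|\le SI_kF_k^+(\beta_{\omega_k})/q$. By Lemma B.2,
$$\mathbb E_kR_k^2\le2S^2B\,\bar\ell_k,\qquad\|g_k\|\le B\sup\|\Phi_t\|.$$

We may assume $\operatorname{diam}(\Omega)>0$. Use the online Newton step (Hazan et al., 2007) with
$$\gamma=\frac{\varepsilon}{S^2B},\qquad H_0=\frac{\mathrm{Id}}{(\gamma\operatorname{diam}\Omega)^2},\qquad H_k=H_{k-1}+g_kg_k^\top.$$
Let $\omega_{k+1}$ be the projection of $\omega_k-\gamma^{-1}H_k^{-1}g_k$ onto $\Omega$ in the $H_k$-norm. Projection does not increase the distance to $\omega$, so
$$\|\omega_{k+1}-\omega\|_{H_k}^2\le\|\omega_k-\omega\|_{H_{k-1}}^2+R_k^2-\frac2\gamma R_k+\frac1{\gamma^2}g_k^\top H_k^{-1}g_k.$$
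Sum over $k$, using $g_k^\top H_k^{-1}g_k\le\log(\det H_k/\det H_{k-1})$ and $\gamma B\le1$:
$$\sum_{k\le T}R_k\le\frac\gamma2\sum_{k\le T}R_k^2+\frac{1+d\log(1+TR^2)}{2\gamma}.$$
Taking expectations,
$$(1-2\varepsilon)\,\mathbb E\sum_{k\le T}\bar\ell_k\le\mathbb E\sum_{k\le T}\ell_k(\beta_\omega)+\frac{1+d\log(1+TR^2)}{2\gamma}.$$
Here $1/\gamma\le C\varepsilon^{-5}(1+\lambda P)S^5$. Apply (8) and rescale $\varepsilon$. The running time follows by maintaining $H_k^{-1}$ with rank-one updates. □

## D THE SQUARE-ROOT LAW: PROOF

Let $\rho_t=(L-t+1)/L$ be the fraction of the rollout remaining at step $t$. By (2) and (3),
$$c(\beta_{\rm sq})\le\frac1L\sum_{i=1}^L\sqrt{L/i}\le2,\qquad v(\beta_{\rm sq})\le2\,\mathbb E\sum_t\sqrt{\rho_t}\,D_t.$$

Fix any kernel $\beta$ of finite cost and a threshold $x>0$. Let $\sigma$ be the first step with $n_t^\beta\sqrt{\rho_t}>x$, or $\infty$ if there is none. The event $\{\sigma=t\}$ is determined by $s_{t-1}$.

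Before $\sigma$, we have $\sqrt{\rho_t}\le x/n_t^\beta\le xh_t^\beta$. These steps contribute at most $x\,v(\beta)$ to $\mathbb E\sum_t\sqrt{\rho_t}D_t$.

From $\sigma$ on, $\rho_t\le\rho_\sigma$. The remaining noise has conditional mean $\operatorname{Var}(Y\mid s_{\sigma-1})\le1$. These steps therefore contribute at most $\mathbb E[\sqrt{\rho_\sigma}\,\mathbf 1\{\sigma\le L\}]$. Since populations are nondecreasing, on $\{\sigma\le L\}$,
$$\sqrt{\rho_\sigma}<\frac{n_\sigma^\beta\rho_\sigma}x\le\frac1{xL}\sum_{t\ge\sigma}n_t^\beta.$$
Their contribution is thus at most $c(\beta)/x$.

Altogether $v(\beta_{\rm sq})\le2\big(x\,v(\beta)+c(\beta)/x\big)$. Taking the infimum over $x$ gives $4\sqrt{W(\beta)}$. □

## E THE MINIMAX LAW: PROOF

### E.1 UPPER BOUND

By Theorem 3.4, the mean of $\lfloor n/2\rfloor$ square-root trees has cost at most $n$ and variance at most $12\sqrt W/n$.

For the other bound, replace $\mathcal B$ by the dyadic kernels
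$$P_t=[2^{-i}/h_t^\beta],\qquad\beta\in\mathcal B,\quad0\le i\le\log_2n.$$
Suppose $W(\beta)\le W$ and $c(\beta)\le n$. A fixed horizon forces $c(\beta)\ge1$, so we may take $i=\lfloor\log_2c(\beta)\rfloor$. By (3), the resulting kernel has variance at most $2^{i+1}v(\beta)\le2W$ and cost at most $1+2^{-i}c(\beta)\le3$.

Corollary 3.2 with $\varepsilon=1$ now gives variance at most $12W/n+Cd\log^3n/n^2$. The better of the two estimators proves the upper bound.

### E.2 A FAMILY OF HARD TASKS

Fix an integer $k\ge0$ such that $p=2^{-k}\ge1/n$, and an amplitude $\gamma\in(0,1]$ with $\gamma p\le1/2$. Put $J=\lceil16pn\rceil\le17pn$, and choose $L\ge\max\{2k+4,(\gamma p)^{-2}\}$.

A task is specified by a key $u_i\in\{0,1\}^k$ and a sign $z_i\in\{\pm1\}$ for each context $i\le J$.

- At step one, the policy draws $a\in\{\pm1\}$ with probability proportional to $e^{\theta a}$, at $\theta=0$. The score is $a$. The environment reveals a uniform context $i$.
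- The next $k$ steps reveal independent fair bits. The rollout *opens* context $i$ if these bits equal $u_i$.
- All further steps are deterministic and uninformative, except the last. It reveals a binary reward with mean $(1+\gamma z_ia)/2$ if the context was opened, and $1/2$ otherwise.

Only the first action depends on $\theta$. Take $Y=(2r-1)a$, which is twice (1) with $b=1/2$. Then
$$G=\frac{\gamma p}J\sum_iz_i,\qquad\operatorname{Var}(Y)=1-G^2\ge\frac34.$$

**Lemma E.1 (A good kernel exists).** *There is a class of at most $2^{kJ}$ kernels that contains, for each of these tasks, a kernel with $c(\beta)\le k+2$ and $W(\beta)\le(k+2)^2\gamma^2p^2$.*

*Proof.* Index kernels by the keys. The kernel forks in two after each bit for as long as the bits match the context's key. It gives each vertex at depth $L-1$ exactly $L$ children, and has no other forks.

The first step contributes at most $\gamma^2p^2$ to the variance. For $0\le j<k$, the first $j$ bits match with probability $2^{-j}$. On that event, the next increment of $M$ has magnitude $\gamma p2^j$ and the population is $2^j$. Otherwise the increment is zero. Each bit therefore contributes $\gamma^2p^2$. The last step contributes at most $1/L\le\gamma^2p^2$. Hence $v(\beta)\le(k+2)\gamma^2p^2$.

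Before the last step, the expected population is at most $1+\sum_{j=1}^k2^{j-1}2^{-j}=1+k/2$. The last step multiplies it by $L$. Thus $c(\beta)\le2(1+k/2)$. □

**Lemma E.2 (No sampler finds it in time).** *Every general sampler with expected cost at most $n$ has mean squared error at least $\gamma^2p/(34n)$ on one of these tasks.*

*Proof.* Draw all keys and signs independently and uniformly. Count an *attempt* whenever the sampler first reaches a leaf below some vertex at depth $k+1$. Different attempts use disjoint sets of at least $L-k-1\ge L/2$ edges. So the expected number of attempts is at most $2n$.

At each attempt, tell the sampler whether the context was opened, and if so reveal its sign. This can only help, since the sampler can then simulate every reward below that vertex.

Let $N_i$ be the number of attempts in context $i$. Until the context is opened, its key is conditionally uniform among the strings not yet tried. Each of the first $\lfloor2^{k-1}\rfloor$ attempts therefore opens it with conditional probability at most $2p$. By Markov's inequality,
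$$\Pr(i\text{ is opened})\le2p\,\mathbb EN_i+\Pr(N_i>2^{k-1})\le4p\,\mathbb EN_i.$$
In expectation, at most $8pn\le J/2$ contexts are opened.

Given the transcript, the signs of the unopened contexts remain independent and uniform. The expected conditional variance of $G$ is thus at least
$$\Big(\frac{\gamma p}J\Big)^2\frac J2\ge\frac{\gamma^2p}{34n}.$$
This bounds the average mean squared error of any estimator from below. □

### E.3 CHOICE OF PARAMETERS

First take $k=0$ and $\gamma=\sqrt W/2$. Lemma E.1 gives a single kernel with cost at most $2$ and $W(\beta)\le W$. Lemma E.2 gives
$$\mathcal R(n,d,W)\ge\frac W{136n}.$$

Next put $\Lambda=\log_2n+2$ and
$$x=\frac1\Lambda\min\Big\{\sqrt W,\ \frac d{17n}\Big\}.$$
The hypotheses of Theorem 3.5 ensure $2/n\le x\le1/2$. Take $\gamma=1$ and $p=2^{-k}\in(x/2,x]$. Then $p\ge1/n$ and $k+2\le\Lambda\le n$.

The kernel of Lemma E.1 has $W(\beta)\le\Lambda^2x^2\le W$. The logarithm of the class size is at most $kJ\le17\Lambda xn\le d$. By Lemma E.2,
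$$\mathcal R(n,d,W)\ge\frac x{68n}.$$
The larger of these two bounds is at least their average, which proves the lower bound of Theorem 3.5. □

**Rare informative outcomes.** Take $\gamma=1$ and replace the final reward by its conditional mean. Both lemmas hold unchanged, and now $p/2\le\operatorname{Var}(Y)\le p$. The oracle's gain is at least $2^{k-1}/(k+2)^2$, which is unbounded in $k$. Independent completions have mean squared error at most $p/n$, and by Lemma E.2 no general sampler improves on this bound by more than a factor of 34 across the family.
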